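\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nn}[2]{\lVert #1\rVert_{(#2)}}
\newcommand{\bk}[2]{\langle #1,#2\rangle}

\title[Norm-constrained networks in the plane and beyond]{What Each Layer Buys: Exact Approximation Rates for Norm-Constrained ReLU Networks in the Plane and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

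\begin{document}

\begin{abstract}
The generalization of wide neural networks is governed by the size of their weights. It is therefore natural to ask how well a ReLU network with $L$ hidden layers, any width, and path norm $K$ can approximate a smooth function. The optimal rate has been known only for $L=1$. For Lipschitz functions in the plane it is then $K^{-2/3}$, and a second layer was recently shown to achieve $O(K^{-5/7})$.

We determine the rate at every depth, up to logarithmic factors. For planar Lipschitz functions it is $K^{-2/3},K^{-6/7},K^{-14/15},\dots$ with one, two, three, \dots\ hidden layers. For $\alpha$-H\"older functions it is $K^{-\alpha/(s_L-\alpha)}$, where the critical smoothness is $s_L=2+1/(2^{L+1}-2)$. The upper bound comes from a Radon inversion formula along random convex curves. The lower bound comes from an estimate of the metric entropy of networks restricted to the kinks of a convex function.

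In dimension $d\ge3$ a simpler mechanism is optimal, and the same rate holds with $s_1=(d+3)/2$ and $s_{L+1}=2+d/2-d/s_L$. We also obtain the corresponding entropy exponents and minimax regression rates.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction \& Related Work}

When a network has more parameters than there are data points, its statistical complexity can still be bounded by a norm of its weights. For ReLU networks a standard choice is the \emph{path norm} \citep{neyshabur,barron}. Its unit balls at each depth generate the ``neural tree'' or ``deep variation'' spaces of \citet{ew} and \citet{nakhleh}. To turn a complexity bound into a risk bound, one must know how accurately a network of norm $K$ can approximate the target.

\citet{jiao} studied this question for $\alpha$-H\"older functions of $d$ variables. They proved an upper bound of order $K^{-\alpha/(d+1)}$ for sufficiently deep networks, and a lower bound of order $K^{-2\alpha/(d-2\alpha)}$ at each fixed depth when $d>2\alpha$. Building on \citet{bach}, \citet{yangzhou} obtained the rate $K^{-2\alpha/(d+3-2\alpha)}$ with one hidden layer. This is optimal for shallow networks, and they conjectured that no fixed depth improves it. \citet{maiale} recently disproved the conjecture by using a second layer to vary the amplitude along each ridge. For planar Lipschitz functions this improves $K^{-2/3}$ to $K^{-5/7}$. The optimal exponent remained open for every $L\ge2$.

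The metric entropy of these classes shows a similar gap. For one hidden layer its exponent is $2d/(d+3)$ \citep{siegelxu}. At greater depth, Rademacher bounds give an exponent of at most $2$, while the lower bound is inherited from the shallow class \citep{barron,nakhleh}.\footnote{In dimension one the spaces do not change with depth \citep{nakhleh}, so we assume $d\ge2$ throughout.}

We close both gaps. Our starting point is that a neuron can correlate with a rapidly oscillating target only along its \emph{kinks}, the places where its gradient jumps. The total strength of these kinks is bounded at each depth, because the neuron is a difference of convex Lipschitz functions. What earlier layers provide is freedom to position the kinks, and this freedom is measured by their metric entropy. The result is a recursion for a critical smoothness $s_L$. It starts from $s_1=(d+3)/2$ and reads
\begin{equation}\label{eq:rec}
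s_{L+1}=\frac52-\frac1{2(s_L-1)}\quad(d=2),\qquad\qquad
s_{L+1}=2+\frac d2-\frac d{s_L}\quad(d\ge3).
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Dimension & $L=1$ & $L=2$ & $L=3$ & General $L$ & $L\to\infty$\\ \hline\hline
$2$ & $5/2$ & $13/6$ & $29/14$ & $2+1/(2^{L+1}-2)$ & $2$\\ \hline\hline
$3$ & $3$ & $5/2$ & $23/10$ & see \eqref{eq:rec} & $2$\\ \hline
$4$ & $7/2$ & $20/7$ & $13/5$ & $2+6/(3L+1)$ & $2$\\ \hline
$d\ge5$ & $\frac{d+3}2$ & $\frac d2+\frac6{d+3}$ & $\frac d2+\frac{24}{d^2+3d+12}$ & see \eqref{eq:rec} & $\frac d2$\\ \hline
\end{tabular}
\vspace{1em}
\caption{\label{tab}The critical smoothness $s_L$ for $L$ hidden layers. For $\alpha<s_L$, the optimal error on the $\alpha$-H\"older ball is $K^{-\alpha/(s_L-\alpha)}$ up to logarithmic factors. The column $L=1$ was previously known.}
\end{table}

\subsection{Discussion of Results}
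Table \ref{tab} lists the exponents, and Theorem \ref{thm:main} gives the formal statement. In the plane, each layer roughly halves the excess of $s_L$ over $2$. Thus $\log_2(1/\eta)+O(1)$ hidden layers are necessary and sufficient for every $C^{2+\eta}$ function to have finite norm. On the planar Lipschitz ball, two hidden layers achieve $K^{-6/7}$, and this exponent cannot be improved.

The plane is the hardest case and occupies most of the paper. For $d\ge3$ the best neurons have many weak kinks that fill the domain, so the entropy of the previous layers on the whole domain is all that matters. In the plane they have fewer and stronger kinks, which lie on separated curves. The arguments that are sharp for $d\ge3$ give only $21/10\le s_2\le11/5$ there. To reach $13/6$ we need both a bound on the entropy along such curves and a construction that works along them.

Throughout, the width is unrestricted and the dimension and depth are fixed. We do not determine the powers of the logarithms or treat the endpoint $\alpha=s_L$.

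\section{Preliminaries}
Let $\Omega=[0,1]^d$ and $\sigma(t)=\max(t,0)$.

\begin{definition}
Let $\cN_0$ consist of the functions $x\mapsto w\cdot x+b$ on $\R^d$ with $\norm{w}_1+|b|\le1$, and put
\[
\cN_{L+1}=\Big\{\sum_{i=1}^m a_i\,\sigma\circ f_i\ \Big|\ m\ge1,\ f_i\in\cN_L,\ \sum_i|a_i|\le1\Big\}.
\]
Let $\cF_L$ be the closure of $\cN_L$ in $C(\Omega)$. The \emph{depth-$L$ norm} is $\nn fL=\inf\{K>0: f\in K\cF_L\}$.
\end{definition}

The constant $1$ lies in every $\cN_L$, so biases are included. By positive homogeneity, $K\cN_L$ is the class of networks with $L$ hidden layers and path norm at most $K$. It is also the union over all widths of the classes of \citet[Section 2]{jiao}, which are defined by
\[
\norm{A_L}\prod_{\ell<L}\max\{\norm{(A_\ell,b_\ell)},1\}\le K,
\]
where $\norm{\cdot}$ is the largest absolute row sum.

\begin{definition}
For $\alpha>0$ let $k=\lceil\alpha\rceil-1$. The \emph{H\"older ball} $\cH^\alpha$ consists of the restrictions to $\Omega$ of functions on $\R^d$ whose derivatives of order at most $k$ are bounded by $1$ and whose derivatives of order $k$ are $(\alpha-k)$-H\"older with constant $1$. The \emph{approximation error} is
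\[
\mathcal E_L(\alpha,K)=\sup_{f\in\cH^\alpha}\ \inf_{g\in K\cN_L}\norm{f-g}_{L^\infty(\Omega)}.
\]
\end{definition}

We write $N(T,\eps,\norm{\cdot})$ for the least number of $\eps$-balls needed to cover $T$, and call its logarithm the \emph{metric entropy}. The symbols $\lessapprox$ and $\approx$ hide logarithmic factors, as made precise below.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $L\ge1$, and define $s_L$ by \eqref{eq:rec}.
\begin{enumerate}
\item[(a)] If $0<\alpha<s_L$, then $\mathcal E_L(\alpha,K)\approx K^{-\alpha/(s_L-\alpha)}$ for $K\ge1$.
\item[(b)] If $\alpha>s_L$, then $\cH^\alpha\subset K\cF_L$ for some finite $K$.
\item[(c)] For $1\le p\le\infty$ and all small $\eps$, $\log N(\cF_L,\eps,L^p(\Omega))\approx\eps^{-d/s_L}$.
\end{enumerate}
\end{theorem}

We record some properties of the exponents. For $d=2$, the numbers $1/(s_L-2)$ obey the recursion $t\mapsto2t+2$, which gives the closed form in Table \ref{tab}. For $d\ge3$ the map in \eqref{eq:rec} is increasing, and $s_L-s_{L+1}=(s_L-2)(s_L-d/2)/s_L$. In both cases $s_L$ decreases strictly to $\max(2,d/2)$. With $a_L=s_L-d/2$, the recursion becomes
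\begin{equation}\label{eq:arec}
a_1=\frac32,\qquad a_{L+1}=\frac32-\frac1{2a_L}\quad(d=2),\qquad a_{L+1}=2-\frac d{s_L}\quad(d\ge3).
\end{equation}
Moreover $1<a_L\le3/2$ if $d=2$, and $1\le d/s_L<2$ if $d\ge3$.

We use two elementary lemmas, proved in Appendix \ref{app:prelim}. The first contains a quantitative form of the familiar decomposition of a ReLU network into convex parts \citep{zhang}.

\begin{lemma}\label{lem:structure}
Every $f\in\cN_L$ is $1$-Lipschitz on $\R^d$, is bounded by $1$ on $\Omega$, and lies in $2\cN_{L+1}$. Its translates satisfy $f(\cdot+v)\in(1+\norm v_\infty)\cN_L$. Furthermore, $\sigma\circ f$ is a difference of two members of
\[
\cG_L=\{\max(P,Q)\mid P,Q\in2^{L+1}\cN_L\text{ are convex on }\R^d\}.
\]
\end{lemma}

The second collects rules for building networks. Part (c) is known \citep{mao}, and part (b) uses the same ridge representation \citep[cf.][]{ongie}.

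\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[(a)] Suppose that $\nn fL\le T$, and that $H$ is Lipschitz on $[-T,T]$ with a derivative of finite total variation. Then
\[\nn{H\circ f}{L+1}\le\norm H_\infty+2T\big(\norm{H'}_\infty+\mathrm{TV}(H')\big).\]
\item[(b)] If $G$ is a Schwartz function on $\R^k$, then, uniformly in $v\in\R^k$,
\[\nn{G((f_1,\dots,f_k)+v)}{L+1}\le C_G\Big(1+\sum_i\nn{f_i}L\Big).\]
\item[(c)] If $f\in C_c^\infty(\R^d)$, then $\nn f1\lesssim\norm f_{H^{(d+3)/2}(\R^d)}$.
\end{enumerate}
\end{lemma}

Since $\cF_L$ is closed and convex, the norm of an integral of functions is at most the integral of their norms. We use this without comment.

\subsection{Notation}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $L$, $\alpha$ and fixed cutoff functions. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le CB\log^C(2+\Xi)$. Here $\Xi$ is the large parameter of the statement ($K$, $1/\eps$, a degree $R$, or a sample size), unless another is specified. The two-sided versions are $\asymp$ and $\approx$. Appendix \ref{app:notation} lists the main symbols, and Appendix \ref{app:tech} states the classical results we use.

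\section{Lower Bounds}\label{sec:lower}
To bound the approximation error from below, we bound the entropy of $\cN_L$ from above. We do so by limiting the margin with which a set of points can be shattered. Proofs omitted here are given in Appendix \ref{app:lower}.

\begin{definition}
A finite set $X\subset\Omega$ is \emph{$\gamma$-shattered} by $\cN_L$ if for every $e\in\{\pm1\}^X$ some $f\in\cN_L$ satisfies $e_xf(x)\ge\gamma$ for all $x\in X$.
\end{definition}

As $\cN_L$ is convex and symmetric, this agrees with the usual definition of fat-shattering. The margin will be controlled by the following measure of how closely spaced $X$ appears to convex functions.

\begin{definition}
A \emph{group} is a set $S$ of $d+2$ points. Writing $\bar x$ for its centroid, the \emph{Jensen gap} of $g$ on $S$ is $J_g(S)=\sum_{x\in S}(g(x)-g(\bar x))$. A set $X$ of $n$ points \emph{has mesh $h$} if, for every convex $1$-Lipschitz $g:\R^d\to\R$, it contains at least $n/(2d+4)$ disjoint groups $S$ with $\operatorname{diam}S\le h$ and $J_g(S)\le h^2$.
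\end{definition}

\begin{definition}
For a convex function $G$ put
\[D_tG(x)=\sum_{i=1}^d\big(G(x+te_i)+G(x-te_i)-2G(x)\big).\]
We call $x$ a \emph{$(\lambda,t)$-kink} of $G$ if $D_tG(x)\ge\lambda t$.
\end{definition}

The next lemma says that every set has the mesh of a regular grid. It also says that in the plane, up to a thickness term, the kinks of strength $\lambda$ behave like a curve of length $1/\lambda$. Its proof is in the spirit of the polytope approximation of \citet{dudley} and the estimates on singular sets of \citet{alberti}.

\begin{lemma}\label{lem:mesh}
Let $X\subset\Omega$ have $n\ge2d+4$ points.
\begin{enumerate}
\item[(a)] $X$ has mesh $Cn^{-1/d}$.
\item[(b)] If $d=2$ and all points of $X$ are $(\lambda,t)$-kinks of one function $G\in\cG_L$, then $X$ has mesh $C\max\{(\lambda n)^{-1},\sqrt{\lambda t}\}$.
\end{enumerate}
\end{lemma}

Here is the main result of this section.

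\begin{proposition}\label{prop:margin}
If a set of $n$ points in $\Omega$ has mesh $h$ and is $\gamma$-shattered by $\cN_L$, where $L\ge1$, then
\[\gamma\sqrt n\lessapprox h^{a_L}\qquad(\Xi=n+1/h).\]
\end{proposition}

Suppose the proposition holds at depth $L$. By Lemma \ref{lem:mesh}(a), a $\gamma$-shattered set of size $n$ then satisfies $\gamma\lessapprox n^{-s_L/d}$, so $n\lessapprox\gamma^{-d/s_L}$ with $\Xi=1/\gamma$. Applying Lemma \ref{lem:alon} on a grid of spacing $c\eps$ and using the Lipschitz bound, we get
\begin{equation}\label{eq:entropy}
\log N(\cF_L,\eps,L^\infty(\Omega))\lessapprox\eps^{-d/s_L}.
\end{equation}
We argue by induction, so at depth $L+1$ we may use both Proposition \ref{prop:margin} and \eqref{eq:entropy} at depth $L\ge1$.

\begin{proof}[Proof of Proposition \ref{prop:margin}]
Let $X$ have mesh $h$ and be $\gamma$-shattered by $\cN_{L+1}$, where $L\ge0$. We may assume $h\lesssim1$, since all groups in $\Omega$ have bounded diameter and bounded Jensen gaps.

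\emph{Choosing the groups.} We first make the groups independent of $g$, as in the reweighting argument of \citet{chazelle}. Consider the zero-sum game in which one player picks a family of at least $n/(2d+4)$ disjoint groups of diameter at most $h$, and the other picks a convex $1$-Lipschitz $g$. The first player pays $\sum_SJ_g(S)$. This is linear in $g$, so the payoff vectors form a bounded convex subset of a finite-dimensional space. By the minimax theorem, some random family has expected payment at most $nh^2$ against every $g$. Let $\pi_S$ be the probability that it contains $S$, and discard groups with $\pi_S=0$. Then
\begin{equation}\label{eq:pi}
\sum_{S\ni x}\pi_S\le1,\qquad\sum_S\pi_S\asymp n,\qquad\sum_S\pi_SJ_g(S)\le nh^2 .
\end{equation}

For each $S$ choose a unit vector $\omega_S\in\R^S$ orthogonal to all affine functions on $S$, and put
\[V=\{(\bk{\omega_S}{G})_S\mid G\in\cG_L\}.\]
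Subtracting from $G$ a supporting affine function at the centroid leaves a nonnegative function whose sum over $S$ is $J_G(S)$. Hence $|\bk{\omega_S}G|\le J_G(S)$. Since $G$ is Lipschitz, every $v\in V$ satisfies
\begin{equation}\label{eq:V}
\norm v_\infty\lesssim h,\qquad\sum_S\pi_S|v_S|\lesssim nh^2.
\end{equation}

\emph{A Gaussian test vector.} Let $w=\sum_S\sqrt{\pi_S}\,\xi_S\,\omega_S\in\R^X$, where the $\xi_S$ are independent standard Gaussians. By \eqref{eq:pi}, the variances of the coordinates of $w$ are at most $1$ and sum to at least $cn$. Thus $\E\norm w_1\gtrsim n$. Shattering gives $\gamma\norm w_1\le\sup_{f\in\cN_{L+1}}\bk wf$, so Lemma \ref{lem:structure} yields
\[\gamma n\lesssim\E\sup_{v\in V}\Big|\sum_S\sqrt{\pi_S}\,\xi_Sv_S\Big|.\]

\emph{Chaining.} Put $\mathsf H(\delta)=1+\log N(V,\delta,\ell^\infty)$. We chain through nets contained in $V$ at dyadic scales $\delta$, from $Ch$ (where the net is $\{0\}$) down to $\delta_0\asymp h^2n^{-d-2}$. There are at most $n^{d+2}$ groups, so the remainder contributes $O(h^2)$. By \eqref{eq:pi} and \eqref{eq:V}, a link at scale $\delta$ has variance at most $Cn\min(\delta^2,h^2\delta)$. The Gaussian maximal inequality gives
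\begin{equation}\label{eq:chain}
\gamma\sqrt n\lessapprox h^2+\max_{\delta_0\le\delta\le Ch}\sqrt{\min(\delta^2,h^2\delta)\,\mathsf H(\delta)}.
\end{equation}

If $L=0$, then $\cG_0$ has a bounded number of parameters and $\mathsf H(\delta)\lessapprox1$. The right side is then $\lessapprox h^{3/2}$.

If $L\ge1$ and $d\ge3$, put $p=d/s_L\in[1,2)$. By \eqref{eq:entropy}, $\mathsf H(\delta)\lessapprox\delta^{-p}$. The function $\min(\delta^2,h^2\delta)\delta^{-p}$ is largest at $\delta=h^2$, so the right side is $\lessapprox h^{2-p}$.

If $L\ge1$ and $d=2$, Lemma \ref{lem:planar} below gives $\mathsf H(\delta)\lessapprox h^{1-1/a_L}/\delta$. The right side is then $\lessapprox h^{(3-1/a_L)/2}$.

In each case the exponent is $a_{L+1}$, by \eqref{eq:arec}.
\end{proof}

\subsection*{Entropy along kinks}
For the rest of this section let $d=2$, assume Proposition \ref{prop:margin} at depth $L\ge1$, and write $a=a_L$. The bound \eqref{eq:entropy} is wasteful here. To know $v\in V$ to accuracy $\lambda h$, we only need to know $G$ on its kinks of strength about $\lambda$, and on such a set the entropy is smaller.

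\begin{lemma}\label{lem:along}
Let $\lambda\le1$ and $t\lesssim1$. Let $Y\subset\Omega$ consist of at most $n$ points, all of them $(\lambda,t)$-kinks of one function in $\cG_L$. For every fixed $c>0$,
\[\log N(\cN_L,c\lambda t,\ell^\infty(Y))\lessapprox\lambda^{-1}t^{-1/a}\qquad(\Xi=n+1/(\lambda t)).\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:alon}, it suffices to bound the size $m\ge8$ of a subset of $Y$ that is $(c\lambda t/4)$-shattered. Note that $2-a\le1/a\le1$.

Suppose first that $\sqrt{\lambda t}\ge(\lambda m)^{-1}$. By Lemma \ref{lem:mesh}(b) and Proposition \ref{prop:margin}, $\lambda t\sqrt m\lessapprox(\lambda t)^{a/2}$. Hence $m\lessapprox(\lambda t)^{a-2}\lesssim\lambda^{-1}t^{-1/a}$.

Otherwise the subset has mesh $C\min\{m^{-1/2},(\lambda m)^{-1}\}$, by both parts of Lemma \ref{lem:mesh}. Since $a\ge1$, Proposition \ref{prop:margin} gives
\[\lambda t\sqrt m\lessapprox m^{-1/2}(\lambda m)^{-(a-1)}.\]
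This says that $(\lambda m)^a\lessapprox1/t$.
\end{proof}

The set of kinks itself depends on $G$, so we cannot apply Lemma \ref{lem:along} just once. Instead we locate the kinks from coarse to fine scales, using the fact that $D_tG/t$ is nondecreasing in $t$ for convex $G$.

\begin{lemma}\label{lem:planar}
In the proof of Proposition \ref{prop:margin}, $\mathsf H(\delta)\lessapprox h^{1-1/a}/\delta$ for $\delta_0\le\delta\le Ch$.
\end{lemma}
\begin{proof}
By monotonicity we may assume $\lambda:=\delta/(24h)\le1$. Let $t_k=2^{k+1}h$, and let $k_*$ be the first $k\ge0$ with $t_k\ge1$. Define
\[\Psi_kG=\max\{D_{t_k}G/t_k,\ 2\lambda\}\in\R^X.\]
For $k=k_*,\dots,0$ we construct successively finer partitions of $\cG_L$. In the partition with index $k$, the values of $\Psi_k$ on each class have $\ell^\infty$-diameter at most $\lambda$.

The function $D_tG$ is a fixed linear combination of five translates of $G$. By Lemma \ref{lem:structure}, each translate is a maximum of two members of $C\cN_L$. Hence, on any subset of $\Omega$, the entropy of $\{D_tG\}$ or of $\{G\}$ at accuracy $\eps$ is at most $C$ times that of $\cN_L$ at accuracy $c\eps$. In particular, by \eqref{eq:entropy}, the first partition can be chosen with logarithmic size $\lessapprox\lambda^{-2/s_L}\le\lambda^{-1}$.

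Now take a class at index $k$, fix a member $G_0$, and let
\[Y=\{x\in X:D_{t_k}G_0(x)>2\lambda t_k\}.\]
For every $G$ in the class we have $D_{t_k}G\le3\lambda t_k$ on $X\setminus Y$. If $k\ge1$, monotonicity gives $2\lambda\le\Psi_{k-1}G\le3\lambda$ there. It therefore suffices to split the class according to the values of $D_{t_{k-1}}G$ on $Y$, into parts of diameter $\lambda t_{k-1}$. By Lemma \ref{lem:along}, this adds $\lessapprox\lambda^{-1}h^{-1/a}$ to the logarithmic size.

If $k=0$, we split once more at the same cost, so that the values of $G$ on $Y$ have diameter at most $\lambda t_0$. There are logarithmically many steps, so the final partition has logarithmic size $\lessapprox\lambda^{-1}h^{-1/a}$.

It remains to check that $\bk{\omega_S}G$ varies by at most $\delta$ on each final class. We have $\norm{\omega_S}_1\le2$, so this is clear if $S\subset Y$. Otherwise pick $x\in S\setminus Y$, and let $A$ be a supporting affine function of $G$ at $x$. The group lies in the convex hull of the points $x\pm t_0e_i$, on which
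\[0\le G-A\le D_{t_0}G(x)\le3\lambda t_0.\]
Thus $|\bk{\omega_S}G|\le12\lambda h=\delta/2$ for every $G$ in the class.
\end{proof}

\section{Upper Bounds}\label{sec:upper}
We now construct networks that match these lower bounds. A trigonometric polynomial has \emph{degree $R$} if it is a combination of the functions $e^{ik\cdot x}$ with $k\in\Z^d$ and $\norm k_\infty\le R$. For complex functions we add the norms of the real and imaginary parts. Proofs omitted here are given in Appendix \ref{app:upper}.

\begin{proposition}\label{prop:bernstein}
Let $L\ge1$. Every trigonometric polynomial $f$ of degree $R\ge1$ satisfies
\[\nn fL\lessapprox R^{s_L}\norm f_{L^\infty(\R^d)}.\]
\end{proposition}

For $L=1$, multiply $f$ by a fixed cutoff and apply Lemma \ref{lem:calculus}(c). We assume the proposition at depth $L$ and prove it at depth $L+1$, for real $f$ with $\norm f_\infty\le1$ and integer $R$.

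We first note a consequence of the hypothesis. If $A$ is smooth on $\R^d$, then
\begin{equation}\label{eq:smooth}
\norm{\partial^\beta A}_\infty\lesssim R^{|\beta|}\ \text{ for all }|\beta|\le d+2\quad\Longrightarrow\quad\nn AL\lessapprox R^{s_L}.
\end{equation}
Indeed, after we cut off and periodize $A$, Jackson's theorem gives polynomials of degree $2^jR$ within $C2^{-j(d+2)}$ of $A$. Their telescoping series converges in $\nn\cdot L$ because $d+2>s_L$.

Both of our constructions write $f$ as an average of products of an oscillating carrier and a slowly varying amplitude. The last layer performs the multiplication. The use of an additional layer to modulate an amplitude is also the idea behind the two-layer bound of \citet{maiale}. Here we choose random carriers, so that all amplitudes are uniformly small whatever the target.

\begin{proof}[Proof of Proposition \ref{prop:bernstein} for $d\ge3$]
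Let $r=\lfloor R^{2/s_L}\rfloor$, and let $P_r$ be the Fourier projection onto degree $r$. With independent random signs $\eps_{jk}$, put
\[g_j(t)=(4R+1)^{-1/2}\sum_{|k|\le2R}\eps_{jk}e^{ikt},\qquad g(x)=\prod_{j=1}^dg_j(x_j),\qquad A=P_r(f\bar g).\]
Let $M=(4R+1)^d/(2r+1)^d$. The Fourier coefficients of $g$ are uncorrelated, and each frequency of $f$ lies within $\ell^\infty$-distance $r$ of exactly $(2r+1)^d$ frequencies of $g$. Hence
\[f=M\,\E[gA].\]

For fixed $x$, the value $A(x)$ is a multilinear form of degree $d$ in the signs. Its coefficients are $(4R+1)^{-d/2}$ times Fourier coefficients of $y\mapsto K_r(x-y)f(y)$, where $K_r$ is the Dirichlet kernel. Bessel's inequality gives $\E|A(x)|^2\le1/M$. Also $\E|g_j(t)|^2=1$. The supremum of each of these polynomials is comparable to its maximum on a grid of $CR^d$ points. By Lemma \ref{lem:bonami} and H\"older's inequality,
\[\E\Big[\norm A_\infty\prod_j\norm{g_j}_\infty\Big]\lessapprox M^{-1/2}.\]

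By Lemma \ref{lem:calculus}(a) and Bernstein's inequality, $\nn{g_j(x_j)}L\lesssim R^2\norm{g_j}_\infty$. By induction, $\nn AL\lessapprox R^2\norm A_\infty$. We normalize each factor and apply Lemma \ref{lem:calculus}(b) to a compactly supported extension of the product map. This gives $\nn f{L+1}\lessapprox M^{1/2}R^2\asymp R^{2+d/2-d/s_L}$.
\end{proof}

\subsection*{Radon inversion along random curves}
In the plane the optimal carrier is concentrated near a sparse family of curves. Straight lines will not serve, since $f$ may have a large integral along lines in a few exceptional directions. We first describe a random curve in the unit square that avoids this.

Let $n=2^\nu\ge2$ and $\rho=n^2$. Fix an even $\zeta\in C_c^\infty(-3,3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. We use the convention $\hat v(\xi)=\int v(z)e^{-i\xi\cdot z}dz$, and define $\kappa$ by $\hat\kappa(\eta)=|\eta|\zeta(\eta/\rho)/(2\pi)$. Since $\hat\kappa''$ is a measure of bounded mass,
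\begin{equation}\label{eq:kappa}
|\kappa(t)|\lesssim\min(\rho^2,t^{-2}),\qquad\norm\kappa_{L^1}\lesssim\rho .
\end{equation}
The \emph{filtered Radon transform} of a bounded, compactly supported $v$ on $\R^2$ is
\[Tv(m,b)=\int v(z)\,\kappa(b-z_2+mz_1)\,dz.\]
Its Fourier transform in $b$ is $\hat v(-m\eta,\eta)\hat\kappa(\eta)$. The substitution $\xi=(-m\eta,\eta)$ has Jacobian $|\eta|$, so
\begin{gather}
v^\sharp(z):=\int_{-1}^1Tv(m,z_2-mz_1)\,dm=\frac1{4\pi^2}\int_{|\xi_1|\le|\xi_2|}\hat v(\xi)\zeta(\xi_2/\rho)e^{i\xi\cdot z}d\xi,\label{eq:invert}\\
\int_{-1}^1\int_\R|Tv(m,b)|^2\,db\,dm\lesssim\rho\norm v_{L^2}^2.\label{eq:plancherel}
\end{gather}
Define $v^\flat$ in the same way as $v^\sharp$, with the two coordinates exchanged.

\begin{definition}\label{def:curve}
For $1\le i<n$, let $w_i$ be the largest power of two dividing $i$, and let $U_i$ be uniform on $[0,w_i/n]$. Let $B=1+\nu$, and let $m_1$ be uniform on $[-B,B]$. All these variables are independent. The \emph{random curve} is the graph of
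\[\phi(t)=m_1t+\sum_{i=1}^{n-1}U_i\,\sigma(t-i/n),\qquad0\le t\le1.\]
On $I_j=[(j-1)/n,j/n]$ we write $\phi(t)=m_jt+\beta_j$.
\end{definition}

Since $\sum_iw_i/n=\nu/2$, the function $\phi$, its slope, and the total variation of its slope are all at most $2B$ in absolute value. For the same reason, each $m_j$ has density exactly $1/(2B)$ on $[-1,1]$. The curve also has fresh randomness at every scale, which gives the following estimate.

\begin{lemma}\label{lem:curve}
For $1\le j,k\le n$, let $u_{jk}$ be measurable, supported in $I_j\times I_k$, and bounded by $1$. Put $\tau_{jk}(b)=\mathbf 1\{|m_j|\le1\}\,Tu_{jk}(m_j,\beta_j+b)$. For every $b\in\R$ and integer $q\ge1$,
\[\E\Big(\sum_{j,k}\tau_{jk}(b)^2\Big)^q\le q!\,(C\nu n^2)^q.\]
\end{lemma}

A single term in this sum can be of order $n^2$. The lemma therefore says that the curve resonates with a given function about as much as it would on a logarithmic number of its $n$ segments.

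\begin{proof}[Proof of Proposition \ref{prop:bernstein} for $d=2$]
Let $r=\lceil R^{1/(s_L-1)}\rceil$, and let $n\ge2$ be the least power of two with $\rho=n^2\ge R/r$. Since $s_L>2$,
\begin{equation}\label{eq:scales}
\rho\asymp R/r,\qquad n\gtrsim R^c,\qquad r^{s_L}\asymp\rho r^2.
\end{equation}

\emph{Localization.} Fix $\chi\in C_c^\infty(\frac14,\frac34)$ with $\chi\ge0$ and $\sum_{j\in\Z}\chi(t-j/4)=1$. Fix $\tilde\chi\in C_c^\infty(0,1)$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on $[\frac14,\frac34]$. Let $\chi_j(t)=\chi(nt-j+1)$ and $\tilde\chi_j(t)=\tilde\chi(nt-j+1)$, both supported in $I_j$.

Split $f$ using the partition of unity $\chi(nrx_1-j/4)\chi(nrx_2-k/4)$. Sorting the indices by their residues modulo $4$ gives $16$ shifted grids. In each grid we collect the windows into square cells of $n\times n$ windows, and we sort the cells by the parity of their two coordinates. This writes $f$ as a sum of $64$ pieces, and it suffices to treat one of them. In coordinates $z=rx+z_0$, for a suitable $z_0$ with $\norm{z_0}_\infty\le2$, that piece is
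\[\sum_{Q\in2\Z^2}\ \sum_{j,k=1}^nu_{Qjk}(z-Q),\qquad u_{Qjk}(z)=u(Q+z)\chi_j(z_1)\chi_k(z_2).\]
Here $u(z)=f((z-z_0)/r)$ has all its frequencies in $[-\rho,\rho]^2$. We keep only the $O(r^2)$ cells $Q+[0,1]^2$ that meet the image of $\Omega$. Network norms always refer to the variable $x$.

\begin{lemma}\label{lem:tail}
Replacing each $u_{Qjk}(z)$ by $\tilde\chi_j(z_1)\tilde\chi_k(z_2)(u_{Qjk}^\sharp+u_{Qjk}^\flat)(z)$ changes the piece by a function of depth-$1$ norm $O(1)$.
\end{lemma}

By symmetry it remains to bound the norm of the function $F$ formed from the terms $\tilde\chi_j\tilde\chi_ku^\sharp_{Qjk}$.

\emph{Representation.} Take one random curve $\phi$, common to all cells, and independent signs $\eps_j,\eps'_k$. Define $\tau_{Qjk}$ from $u_{Qjk}$ as in Lemma \ref{lem:curve}, and put
\[g=\sum_j\eps_j\tilde\chi_j,\qquad\tilde g=\sum_k\eps_k'\tilde\chi_k,\qquad a_Q(b)=\sum_{j,k}\eps_j\eps'_k\tau_{Qjk}(b).\]
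Extend $g$ and $\tilde g$ by zero to $[0,2]$, and then periodically. Extend $\phi$ and the function $Y(t)=t$ from $[0,1]$ to even $2$-periodic functions. Let
\[A_b(z)=\sum_Qa_Q(b)\,\vartheta(z-Q),\]
where $\vartheta\in C_c^\infty((-\frac12,\frac32)^2)$ takes values in $[0,1]$ and equals $1$ on $[0,1]^2$. Finally, fix a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-3,3]$. We claim that
\begin{equation}\label{eq:represent}
F(z)=2B\rho\ \E\int_\R A_b(z)\,g(z_1)\,\tilde g(z_2)\,\psi\big(\rho(Y(z_2)-\phi(z_1)-b)\big)\,db .
\end{equation}

Both sides vanish outside the cells. Within a cell, pass to local coordinates and average over the signs, which leaves only the diagonal terms in $(j,k)$. The function $Tu_{Qjk}(m,\cdot)$ has spectrum in $[-3\rho,3\rho]$, so for $z_1\in I_j$,
\[\rho\int Tu_{Qjk}(m_j,\beta_j+b)\,\psi\big(\rho(z_2-\phi(z_1)-b)\big)\,db=Tu_{Qjk}(m_j,z_2-m_jz_1).\]
Since $m_j$ has density $1/(2B)$ on $[-1,1]$, the claim follows from \eqref{eq:invert}.

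\emph{The cost of one term.} By Lemma \ref{lem:calculus}(a) with $T=r+2$, the functions $g(z_1)$, $\tilde g(z_2)$ and $\rho(Y(z_2)-\phi(z_1))$ have depth-$1$ norm $O(B\rho r^2)$. Let $a^*(b)=\max_Q|a_Q(b)|$. Then $|A_b|\le a^*(b)$, and by \eqref{eq:smooth} and \eqref{eq:scales},
\[\nn{A_b}L\lessapprox a^*(b)\,r^{s_L}\asymp a^*(b)\,\rho r^2.\]
Apply Lemma \ref{lem:calculus}(b) to a Schwartz function that equals $\psi(t_0)t_1t_2t_3$ on $\R\times[-1,1]^3$, treating $\rho b$ as the shift. The integrand in \eqref{eq:represent} then has depth-$(L+1)$ norm $\lessapprox a^*(b)\rho r^2$.

\emph{The size of the amplitudes.} By Lemma \ref{lem:bonami}, applied conditionally on $\phi$, and Lemma \ref{lem:curve},
\[\norm{a_Q(b)}_{L^{2q}}\lesssim q^{3/2}\sqrt\nu\,n.\]
There are $O(r^2)$ cells, so the choice $q=\lceil\log(2r)\rceil$ gives $\E a^*(b)\lessapprox n$ for every $b$. If $|b|\ge4B+2$, the argument of $\kappa$ in the definition of $\tau_{Qjk}(b)$ is at least $|b|/2$ in absolute value. Then $a^*(b)\lesssim b^{-2}$ by \eqref{eq:kappa}. Hence $\int\E a^*(b)\,db\lessapprox n$, and
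\[\nn F{L+1}\lessapprox\rho\cdot n\cdot\rho r^2\asymp R^{5/2}r^{-1/2}\asymp R^{s_{L+1}}.\qedhere\]
\end{proof}

\section{The Main Theorem and its Consequences}
We now combine the two bounds.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s=s_L$ and $f\in\cH^\alpha$. After cutting off and periodizing, Jackson's theorem gives $f=\sum_{j\ge0}f_j$ on $\Omega$, where $f_j$ has degree $2^j$ and $\norm{f_j}_\infty\lesssim2^{-j\alpha}$. By Proposition \ref{prop:bernstein},
\[\nn{f_j}L\lesssim(1+j)^C2^{j(s-\alpha)}.\]
If $\alpha>s$, these norms are summable, which proves (b). If $\alpha<s$, truncating at degree $R$ gives error $O(R^{-\alpha})$ and norm $\lessapprox R^{s-\alpha}$. This proves the upper bound in (a).

For the lower bound, suppose that $\mathcal E_L(\alpha,K)<\eps$ with $\eps$ small. Then an $\eps$-cover of $K\cF_L$ is a $2\eps$-cover of $\cH^\alpha$. The entropy of $\cH^\alpha$ is of order $\eps^{-d/\alpha}$ \citep{kt}, so \eqref{eq:entropy} gives
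\[\eps^{-d/\alpha}\lesssim(K/\eps)^{d/s}\log^C(K/\eps).\]
For large $K$ and a large constant $C'$, this fails at $\eps=(K\log^{C'}K)^{-\alpha/(s-\alpha)}$. Smaller $K$ are covered by monotonicity.

The upper bound in (c) is \eqref{eq:entropy}. For the lower bound, fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ and consider
\begin{equation}\label{eq:bumps}
f_e(x)=\sum_{v\in\{0,\dots,R-1\}^d}e_v\,\varphi(Rx-v),\qquad e_v\in\{\pm1\}.
\end{equation}
By \eqref{eq:smooth}, $\nn{f_e}L\lessapprox R^s$. By the Gilbert--Varshamov bound, $e^{cR^d}$ of these functions are pairwise $c$-separated in $L^1$. Rescaling them into $\cF_L$ completes the proof.
\end{proof}

Since $s_L$ decreases strictly, every layer adds new functions.

\begin{corollary}
If $d\ge2$ and $s_{L+1}<\alpha<s_L$, then every function in $\cH^\alpha$ has finite depth-$(L+1)$ norm, and some function in $\cH^\alpha$ has infinite depth-$L$ norm.
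\end{corollary}
\begin{proof}
The first claim is Theorem \ref{thm:main}(b). If the second failed, the closed symmetric convex sets $K\cF_L$, $K\in\mathbb N$, would cover the Banach space with unit ball $\cH^\alpha$. By Baire's theorem one of them would contain $\cH^\alpha$, contradicting Theorem \ref{thm:main}(a).
\end{proof}

Each layer also has a statistical price.

\begin{corollary}
Suppose we observe $n$ values of some $f\in\cF_L$ at independent uniform points of $\Omega$, with standard Gaussian noise. The minimax risk in squared $L^2$ norm is $\approx n^{-2s_L/(2s_L+d)}$. In the plane it is $n^{-5/7}$, $n^{-13/19}$ and $n^{-29/43}$ for $L=1,2,3$, up to logarithmic factors.
\end{corollary}
\begin{proof}
For a uniformly bounded class and any $\eps\in(0,1)$, the minimax risk is at most $C(\eps^2+(1+\log N(\cF_L,\eps,L^2))/n)$ \citep{yangbarron}. Together with \eqref{eq:entropy}, this gives the upper bound. For the lower bound, apply Fano's inequality to the separated functions \eqref{eq:bumps}, multiplied by $cR^{-s_L}\log^{-C}R$, with $R\asymp n^{1/(2s_L+d)}$. Their pairwise Kullback--Leibler divergences are $o(R^d)$.
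\end{proof}

\section{Conclusion}
We have determined, up to logarithmic factors, how well norm-constrained ReLU networks of each fixed depth approximate H\"older functions. The answer is governed by one critical smoothness $s_L$, which also gives the metric entropy and the minimax regression rate of the class. In the plane this exponent reflects the freedom that earlier layers have to move kinks along curves. In higher dimensions it reflects their entropy on the whole domain. It remains open to find the correct logarithmic factors and the smallest width at which these rates can be attained.

\appendix

\section{Glossary of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{|cp{0.68\textwidth}|}\hline
$\lesssim$, $\asymp$ & comparison up to constants\\
$\lessapprox$, $\approx$ & comparison up to constants and powers of a logarithm\\ \hline\hline
$\cN_L$, $\cF_L$ & networks of unit path norm with $L$ hidden layers; their closure\\
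$\nn\cdot L$ & the norm with unit ball $\cF_L$\\
$\cG_L$ & convex parts of the neurons in layer $L+1$\\
$s_L$, $a_L$ & the critical smoothness; $a_L=s_L-d/2$\\ \hline\hline
$J_g(S)$, $D_tG$ & Jensen gap; sum of second differences at step $t$\\
$Tv$, $\phi$ & filtered Radon transform; the random curve\\ \hline
\end{tabular}
\end{center}

\section{Section 2 Proofs}\label{app:prelim}
\subsection{Proof of Lemma \ref{lem:structure}}
\begin{proof}
The Lipschitz bound, the uniform bound and the statement about translates hold for $L=0$ and pass from one layer to the next. The identity $f=\sigma\circ f-\sigma\circ(-f)$ gives $\cN_L\subset2\cN_{L+1}$.

We show by induction that $f=P-Q$ with $P,Q\in c_L\cN_L$ convex, where $c_L=2^{L+1}-1$. For $L=0$ take $P=f$ and $Q=0$. Given such a decomposition,
\[\sigma\circ f=\max(P,Q)-Q,\]
and both terms belong to $\cG_L$. They also belong to $(2c_L+1)\cN_{L+1}$, because $\max(P,Q)=Q+\sigma\circ f$. For a combination $\sum_ia_i\,\sigma\circ f_i$ we add these decompositions with weights $|a_i|$, exchanging the two parts when $a_i<0$. Since $2c_L+1=c_{L+1}$, this completes the induction.
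\end{proof}

\subsection{Proof of Lemma \ref{lem:calculus}}
\begin{proof}
(a) For $|t|\le T$,
\[H(t)=H(-T)+H'(-T+)\,\sigma(t+T)+\int_{(-T,T)}\sigma(t-b)\,dH'(b).\]
We have $|f|\le T$ on $\Omega$, and $\nn{\sigma(f-b)}{L+1}\le2T$ for $|b|\le T$. Substituting $t=f(x)$ gives the bound.

(b) Fourier inversion in polar coordinates gives $G(z)=\int_{S^{k-1}}H_\theta(\theta\cdot z)\,d\theta$, where
\[H_\theta(t)=\frac1{2(2\pi)^k}\int_\R\hat G(\eta\theta)|\eta|^{k-1}e^{i\eta t}d\eta.\]
The functions $H_\theta$ and $H'_\theta$ are uniformly bounded. The functions $\eta\mapsto|\eta|^{k+1}\hat G(\eta\theta)$ are uniformly bounded in $H^1(\R)$, so the $H''_\theta$ are uniformly bounded in $L^1(\R)$. These bounds are invariant under translation of $H_\theta$. Apply (a) to $\theta\cdot(f_1,\dots,f_k)$ and integrate over $\theta$.

(c) Use the same representation with $G=f$ and $k=d$. By (a) with $T=\sqrt d$, we have $\nn{H_\theta(\theta\cdot x)}1\lesssim\norm{H_\theta}_{H^2(\R)}$. By Plancherel's theorem,
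\[\int_{S^{d-1}}\norm{H_\theta}^2_{H^2(\R)}d\theta\lesssim\int|\hat f(\xi)|^2(1+|\xi|^2)^2|\xi|^{d-1}d\xi\lesssim\norm f^2_{H^{(d+3)/2}}.\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Section 3 Proofs}\label{app:lower}
\subsection{Proof of Lemma \ref{lem:mesh}}
Given a convex $1$-Lipschitz function $g$, we must find $n/(2d+4)$ disjoint groups with diameter $O(\ell)$ and Jensen gap $O(\ell^2)$. Here $\ell=C_1n^{-1/d}$ in case (a), and $\ell=\max\{C_1/(\lambda n),\sqrt{\lambda t}\}$ in case (b), for a large constant $C_1$.

\begin{proof}
If $\ell>1$, arbitrary groups will do, so assume $\ell\le1$. In case (a) set $G=0$. Let $F(x)=g(x)+G(x)+|x|^2/2$, let $F^*$ be its convex conjugate, and put
\[q(x,z)=F(x)+F^*(z)-x\cdot z\ge0.\]
As $F$ is $1$-strongly convex, the nonnegative function $q(x,\cdot)$ has a $1$-Lipschitz gradient. Hence $|\nabla_zq|^2\le2q$, and
\begin{equation}\label{eq:q}
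q(x,z')\le2q(x,z)+|z-z'|^2.
\end{equation}

Let $Z$ consist of the points of $\ell\Z^d$ in a ball of large constant radius, so that $\#Z\lesssim\ell^{-d}$. For $z\in Z$ define the \emph{section} $\Sigma_z=\{x\in X:q(x,z)\le(d+2)\ell^2\}$. If a group $S$ lies in $\Sigma_z$, then
\[J_g(S)+\frac12\sum_{x\in S}|x-\bar x|^2\le J_F(S)=\sum_{x\in S}\big(q(x,z)-q(\bar x,z)\big)\lesssim\ell^2.\]
Such a group therefore has the required diameter and Jensen gap.

Next we count the sections containing a point $x\in X$. Take $p\in\partial G(x)$ and $p_g\in\partial g(x)$, and let $z_0=p+p_g+x$. Then $q(x,z_0)=0$, so by \eqref{eq:q} the point $x$ lies in at least one section.

In case (b), there is $e\in\{\pm e_1,\pm e_2\}$ for which the nonnegative convex function $\varphi(s)=G(x+se)-G(x)-s\,p\cdot e$ satisfies $\varphi(t)\ge\lambda t/4$. Since $\varphi(0)=0$, it follows that $\varphi(s)\ge\lambda(s-t)/4$ for all real $s$. By the Hahn--Banach theorem, this affine minorant on a line extends to the plane. Thus there is $p'$ with $(p'-p)\cdot e=\lambda/4$ and
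\[G(y)\ge G(x)+p'\cdot(y-x)-\lambda t/4\qquad\text{for all }y.\]
In particular, $|p'|$ is at most the Lipschitz constant of $G$. With $z_1=p'+p_g+x$ we get $q(x,z_1)\le\lambda t/4\le\ell^2$. By convexity the same bound holds on the segment $[z_0,z_1]$, whose length is at least $\lambda/4$. By \eqref{eq:q}, the point $x$ lies in $\Sigma_z$ for every $z\in Z$ within distance $\sqrt d\,\ell$ of this segment. There are at least $c\lambda/\ell$ such $z$.

Now consider any subset of $X$ with at least $n/2$ points. By averaging, some section contains at least $cn\ell^d$ of them in case (a), and at least $cn\lambda\ell$ of them in case (b). For large $C_1$ this number is at least $d+2$. We may therefore remove groups one at a time until fewer than $n/2$ points remain, which produces at least $n/(2d+4)$ groups.
\end{proof}

\section{Section 4 Proofs}\label{app:upper}
\subsection{Proof of Lemma \ref{lem:curve}}
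Fix $b$ and put $X_j=n^{-2}\sum_k\tau_{jk}(b)^2$. We must show that $\E(\sum_jX_j)^q\le q!\,(C\nu)^q$.

\begin{proof}
The functions $u_{jk}$, $1\le k\le n$, have essentially disjoint supports in a column of width $1/n$. By \eqref{eq:kappa}, $\sum_k|\tau_{jk}|\le\norm\kappa_{L^1}/n\lesssim n$, so $X_j\lesssim1$. The variable $X_j$ is measurable with respect to the $\sigma$-field $\mathcal A_j$ generated by $m_1,U_1,\dots,U_{j-1}$. We will show that
\begin{equation}\label{eq:conditional}
\E[X_j\mid\mathcal A_i]\lesssim\frac1{j-i}\qquad\text{whenever }j-i\ge2.
\end{equation}
Given this, $\E[\sum_{j\ge i}X_j\mid\mathcal A_i]\le C\nu$ for every $i$. The argument of \citet{khas} then applies. We have
\[\E\Big(\sum_jX_j\Big)^q\le q!\ \E\sum_{j_1\le\dots\le j_q}X_{j_1}\cdots X_{j_q}\le q!\,(C\nu)^q,\]
where we sum over the last index first and condition at each step.

To prove \eqref{eq:conditional}, let $w$ be the power of two with $(j-i)/4<w\le(j-i)/2$, and put $\mu=w/n$. The integers $i,\dots,j-1$ include two consecutive multiples $i_1$ and $i_2=i_1+w$ of $w$. The ranges of $U_{i_1}$ and $U_{i_2}$ split into intervals of length $\mu$. Condition on all other variables in Definition \ref{def:curve}, and on the intervals containing these two. This conditioning includes $\mathcal A_i$, and it leaves $(U_{i_1},U_{i_2})$ uniform on a square of side $\mu$.

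Let $y=\phi(j/n)+b$. The pair $(m_j,y)$ is an affine function of $(U_{i_1},U_{i_2})$ with linear part
\[\begin{pmatrix}1&1\\(j-i_1)/n&(j-i_2)/n\end{pmatrix},\]
whose determinant has absolute value $\mu$. So the conditional density of $(m_j,y)$ is at most $\mu^{-3}$. The same holds for $(m_j,\beta_j+b)$, which is its image under a shear. Moreover, $m_j$ ranges over an interval of length $2\mu$, and $y$ over an interval of length at most $8\mu^2$. Since $1/n\le\mu$, all possible segments of $\phi+b$ above $I_j$ lie within vertical distance $10\mu^2$ of one fixed segment.

Write $u_{jk}=u'_{jk}+u''_{jk}$, where $u'_{jk}$ is the restriction of $u_{jk}$ to the points within vertical distance $11\mu^2$ of that segment. Then $\sum_k\norm{u'_{jk}}^2_{L^2}\le22\mu^2/n$. By \eqref{eq:plancherel}, the conditional expectation of $\mathbf 1\{|m_j|\le1\}\sum_kTu'_{jk}(m_j,\beta_j+b)^2$ is at most
\[C\mu^{-3}\rho\,\mu^2/n=Cn^2/w.\]
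On the support of $u''_{jk}$, the argument of $\kappa$ is at least $\mu^2$ in absolute value. By \eqref{eq:kappa},
\[\sum_k|Tu''_{jk}(m_j,\beta_j+b)|\le\frac1n\int_{|t|\ge\mu^2}|\kappa(t)|\,dt\lesssim\frac n{w^2}.\]
Together these bounds give $\E[X_j\mid\mathcal A_i]\lesssim1/w$, which is \eqref{eq:conditional}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
Let $v=u_{Qjk}$ and $e=v-v^\sharp-v^\flat$. Since $\tilde\chi_j\tilde\chi_kv=v$, the change in this term is $\tilde\chi_j\tilde\chi_ke$. By \eqref{eq:invert}, $\hat e(\xi)=\hat v(\xi)(1-\zeta(\norm\xi_\infty/\rho))$, which vanishes for $\norm\xi_\infty\le2\rho$.

The function $u$ is a sum of at most $(2R+1)^2$ exponentials, with coefficients bounded by $1$ and frequencies in $[-\rho,\rho]^2$. The window $\chi_j\chi_k$ is a fixed smooth bump rescaled by $1/n$. Hence, for every $J$,
\[|\hat v(\xi)|\le C_JR^2(n/|\xi|)^J\qquad\text{whenever }\norm\xi_\infty\ge2\rho.\]
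As $\rho=n^2$, it follows for $J>5$ that $\norm e_{C^3}\le C_JR^2n^{10-J}$.

The cutoffs $\tilde\chi_j\tilde\chi_k$ have disjoint supports and $C^3$ norm $O(n^3)$. The total change, viewed as a function of $x$, is therefore smooth, supported in a fixed bounded set, and of $C^3$ norm at most $C_Jr^3R^2n^{13-J}$. By \eqref{eq:scales} this is $O(1)$ for a large fixed $J$. Since $3>5/2$, Lemma \ref{lem:calculus}(c) applies.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
\subsection{Covering Lemmas}
\begin{lemma}[{\citet[Lemma 3.5]{alon}}]\label{lem:alon}
Let $\cF$ be a class of $[-1,1]$-valued functions on a set $Y$ of at most $n$ points, and let $0<\eps<1$. If $\cF$ does not $(\eps/4)$-shatter any subset of more than $m$ points, then
\[\log N(\cF,\eps,\ell^\infty(Y))\le C(1+m)\log^2(2n/\eps).\]
\end{lemma}

\subsection{Probability Lemmas}
\begin{lemma}[\citet{bonami}]\label{lem:bonami}
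If $P$ is a polynomial of degree at most $k$ in independent random signs, then $\norm P_{L^q}\le(q-1)^{k/2}\norm P_{L^2}$ for all $q\ge2$.
\end{lemma}

We combine this with the elementary bound $\norm{\max_{i\le m}|P_i|}_{L^q}\le m^{1/q}\max_i\norm{P_i}_{L^q}$. We also use the Gaussian maximal inequality: $m$ centered Gaussian variables of variance at most $v$ satisfy $\E\max_i|\xi_i|\le\sqrt{2v\log(2m)}$.

\subsection{Trigonometric Approximation}
We use two classical facts \citep{timan}. By Jackson's theorem, a $2\pi$-periodic function of $\alpha$-H\"older norm $M$ is within $CMR^{-\alpha}$ of a trigonometric polynomial of degree $R$ in the uniform norm. By Bernstein's inequality, a trigonometric polynomial $f$ of degree $R$ satisfies $\norm{\partial_if}_\infty\le R\norm f_\infty$.

\end{document}
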